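# Optimal Rates for Local Stability in Performative Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Mandal (2026) showed that a locally stable mixture of policies can be learned under any environment map, with gap $O(H^2\sqrt{S\ln A/T})$ after $T$ deployments. Here $S$ and $A$ count states and actions, and $H=1/(1-\gamma)$. We determine, up to universal constants, how far this guarantee can be improved. First, for $\epsilon$ below a constant multiple of $H$, the worst-case number of policies needed in an $\epsilon$-locally stable mixture is $\Theta(SK\ln(1+A/K))$, where $K=H^3/\epsilon^2$. The lower bound applies to every mixture, even when the map is known and rewards are not performative. Second, if the environment may remember past deployments and $S\ge4+2\sqrt{H/A}$, the optimal convergence rate of the uniform mixture is
$$\Theta\Big(H^{3/2}\sqrt{S\ln\big(1+\sqrt{A/H}\big)/T}\Big).$$
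With two actions, the optimal horizon exponent is therefore $5/4$. A per-state update attains it, whereas weighted Hedge has exponent $3/2$ at its best constant step size. Both lower bounds come from a random-walk instance in which the environment prescribes the policy gradient of whichever policy is deployed.

## 1 Introduction

In performative reinforcement learning [MTR23], deploying a policy changes the MDP in which it runs. When this response is discontinuous, there may be no stable policy, and one looks for a stable mixture instead. Mandal [Man26] found that mixtures cannot always be made stable against arbitrary deviations, but can always be made *locally* stable, that is, stable to first order. The algorithm runs Hedge at each state on occupancy-weighted action values. It reaches gap $\epsilon$ with $O(SH^4\ln A/\epsilon^2)$ policies.

The lower bounds of [Man26] concern global stability only, and its third open question asks when the mixture can be made smaller. It is not evident which factors in the bound are necessary. For instance, the analysis allows a state to be visited often and also to have actions whose values differ by $H$. Yet an action that changes the value that much must usually leave the state for a long time. This leads to two questions.

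(i) How many policies must a locally stable mixture contain, however it is found?

(ii) How fast can the uniform mixture of the deployed policies become locally stable?

The answers involve different powers of the horizon, and neither is the power in the original bound.

### 1.1 Overview of the main contributions

(a) **The size of a stable mixture.** We construct a map for which every $\epsilon$-locally stable mixture has $\Omega(SK\ln(1+A/K))$ policies, and prove that this many always suffice. When actions are plentiful, the factors $S$, $\ln A$ and $\epsilon^{-2}$ are all necessary, and exactly one factor of $H$ can be removed. This answers the question about mixture size in [Man26] for unrestricted maps.

(b) **A faster update.** Changing the link function of weighted Hedge gives the rate in the abstract, with the same feedback. For two actions, the number of deployments falls from $SH^4/\epsilon^2$ to $SH^{5/2}/\epsilon^2$. The guarantee extends to performative Markov games.

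(c) **The exponent $5/4$ is optimal.** One deterministic environment with memory forces this rate on every sequence of $T$ policies. Weighted Hedge cannot attain it.

| Quantity | Upper bound in [Man26] | Tight order |
|---|---|---|
| Mixture size, $A\le K$ | $SH^4\ln A/\epsilon^2$ | $SA$ |
| Mixture size, $A\ge K$ | $SH^4\ln A/\epsilon^2$ | $SH^3\ln(2A/K)/\epsilon^2$ |
| Rate, $A\le H$ | $H^2\sqrt{S\ln A/T}$ | $H^{5/4}A^{1/4}\sqrt{S/T}$ |
| Rate, $A\ge H$ | $H^2\sqrt{S\ln A/T}$ | $H^{3/2}\sqrt{S\ln(2A/H)/T}$ |

*Table 1. The first two rows are Theorems 1 and 2. The last two are Theorems 3 and 4, where the environment may have memory. The theorems state the parameter ranges.*

### 1.2 Related work

**Stable mixtures.** Performative stability originates in [PZMH20], and Farina and Perdomo [FP26a] obtained stable mixtures from no-regret learning. For convex losses in dimension $d$, they later showed that $\tilde O(d\log(1/\epsilon))$ deployments suffice, with a nearly matching query lower bound for $\epsilon\le1/d$ [FP26b]. That bound concerns finding a mixture. Our Theorem 1 rules out the existence of a small one, using only gradients that MDPs can produce. Environments with memory are studied in [BHK22, RTMR24].

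**Sparse convex combinations.** Klein and Young [KY15] proved support lower bounds for matrix games that scale as width times $\log A/\epsilon^2$. In our construction the horizon plays the role of width. Reis and Rothvoss [RR22] derived approximate Carathéodory bounds from the partial colouring theorem of [LM15]. Theorem 2 adapts that approach, controlling variances by a quadratic correction of the kind used in second-order online learning [CMS07]. Lemma 3 is a known type of statement about sign polytopes [LPRT05], which we prove for completeness.

**Policy optimisation.** Total-variance arguments are a standard way to save a factor $\sqrt H$ [AMK13]. Recent work sharpens the horizon dependence of per-state updates under a fixed kernel [SCM26, LT26]. Lemma 1(c) is a discounted form of the action-variance bound in [SCM26]. On its own it yields exponent $3/2$, and reaching $5/4$ also takes a return-time inequality. Our update is an implicitly normalised forecaster [AB09] whose link interpolates between the inverse-square and exponential links.

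## 2 Setting and notation

**MDPs.** There are $S$ states and $A\ge2$ actions. Rewards lie in $[0,1]$, the initial distribution is $\rho$, and $\gamma\in[1/2,1)$. For a stationary policy $\pi$ in an MDP $M$, let $Q$ and $V$ be its value functions, and let
$$d(s)=(1-\gamma)\sum_{h\ge0}\gamma^h\Pr[s_h=s].$$
The *gain* of $\pi$ in $M$ is
$$g(s,a)=d(s)\big(Q(s,a)-V(s)\big).$$
We write $\pi_s=\pi(\cdot\mid s)$ and $g_s=g(s,\cdot)$. Powers and absolute values of vectors are entrywise. The constants $c,C>0$, and those in asymptotic notation, are universal.

### 2.1 Two measures of cost

An *environment map* assigns an MDP $M(\pi)$ to every policy. Let $g^\pi$ be the gain of $\pi$ in $M(\pi)$.

**Definition 1 (Local gap [Man26]).** The local gap of a mixture $\mu$ is
$$\mathrm{Gap}^{\rm loc}(\mu)=H\sum_s\max_a\mathbb E_{\pi\sim\mu}\,g^\pi(s,a).$$

This is Definition 2 of [Man26], with the maximum over comparators taken state by state. The *size* of $\mu$ is the cardinality of its support.

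**Definition 2 (Environment with memory).** An environment with memory chooses $M_t$ as a function of $\pi_1,\dots,\pi_t$. With $g_t$ the gain of $\pi_t$ in $M_t$, put
$$\mathrm{Gap}_T=\frac HT\sum_s\max_a\sum_{t=1}^Tg_t(s,a).$$

For an environment map, $\mathrm{Gap}_T$ is the local gap of $\mathrm{Unif}\{\pi_1,\dots,\pi_T\}$. The proof of Theorem 1 in [Man26] bounds $\mathrm{Gap}_T$ whether or not the environment has memory.

### 2.2 Constraints on the gain

Proofs omitted from the main text appear in Appendix A.

**Lemma 1.** In every MDP, the gain of every policy satisfies:

(a) $\langle\pi_s,g_s\rangle=0$ and $\|g_s\|_\infty\le H$ for all $s$;

(b) $\langle\pi_s,|g_s|\rangle\le1$ for all $s$;

(c) $\sum_s\langle\pi_s,g_s^2\rangle^{1/2}\le\sqrt H/2$.

Consequently,
$$\sum_s\langle\pi_s,g_s^2\rangle\le H/4,\qquad\sum_s\langle\pi_s^{3/2},g_s^2\rangle\le\sqrt H/2.\tag{1}$$

### 2.3 The instance

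Parts (b) and (c) leave room for about $\sqrt H$ states to have gains of order one simultaneously. A random walk on $\sqrt H$ states achieves this: each state has occupancy about $1/\sqrt H$, and neighbouring values differ by about $\sqrt H$.

**Definition 3 (Random-walk instance).** Fix integers $1\le k\le\sqrt H$ and $B\ge1$ with $B(2k-1)+3\le S$.

- There is an initial state $s_0$ with reward $0$.
- There are absorbing states $\bot$ and $\top$, with rewards $0$ and $1$.
- There are $B$ paths. Path $b$ has states $(b,y)$, $1\le y\le2k-1$, with reward $y/(2k)$. We identify $(b,0)$ with $\bot$ and $(b,2k)$ with $\top$.

Any remaining states are unreachable. The $k$ states of each path with $\lceil k/2\rceil\le y<\lceil k/2\rceil+k$ are *active*. The environment chooses only the kernel.

**Lemma 2 (Prescribing the gain).** Let $c_0=1/112$, let $\pi$ be any policy, and let $\omega$ be a distribution on the paths. Suppose $f(s,a)$ vanishes at inactive states, and that every active state $s$ on path $b$ satisfies
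$$\|f_s\|_\infty\le\omega_bH/k^2,\qquad\langle\pi_s,|f_s|\rangle\le\omega_b.$$
Then there is a kernel under which the gain of $\pi$ is exactly
$$g(s,a)=c_0\big(f(s,a)-\langle\pi_s,f_s\rangle\big).$$

These lemmas also have a consequence for ordinary MDPs. It sharpens, for tabular softmax policies, the $O(H^{3/2})$ gradient bound of [YGL22].

**Corollary 1.** The supremum of the Euclidean norm of the tabular softmax policy gradient, over all finite MDPs and parameters, is $\Theta(H^{5/4})$.

*Proof.* The gradient has entries $H\pi(a\mid s)g(s,a)$ [AKLM21], so (1) bounds its squared norm by $H^{5/2}/2$. Conversely, apply Lemma 2 with $B=1$, $k=\lfloor\sqrt H\rfloor$, the uniform policy on two actions, and $f_s=(1,-1)$ at active states. The squared norm is $c_0^2kH^2/2$. ∎

## 3 The Size of a Locally Stable Mixture

This section concerns ordinary environment maps. Recall that $K=H^3/\epsilon^2$.

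**Theorem 1 (Every stable mixture can be large).** Let $S\ge4$ and $0<\epsilon\le H/24000$. There is an environment map, with a fixed initial state and fixed rewards, under which every mixture with $\mathrm{Gap}^{\rm loc}(\mu)\le\epsilon$ has size at least $cSK\ln(1+A/K)$.

For large $A$, the map sends each policy to one of about $SH$ cells, each consisting of a state and a group of actions. Stability forces the mixture to spread its mass over the cells. Most cells must then contain enough policies for certain sign vectors to nearly cancel.

**Theorem 2 (Matching upper bound).** Let $0<\epsilon\le H$. Every environment map admits a mixture with $\mathrm{Gap}^{\rm loc}(\mu)\le\epsilon$ and size at most $CSK\ln(1+A/K)$.

Thus, in the worst case, the $SA+1$ policies provided by Carathéodory's theorem cannot be reduced by more than a constant factor unless $A$ exceeds $H^3/\epsilon^2$.

## 4 Local Stability at the Optimal Rate

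Put
$$L=\ln\big(1+\sqrt{A/H}\big),\qquad F(x)=\frac1{H(e^x-1)^2}\quad(x>0).$$

**Definition 4 (Horizon-adapted per-state update).** Let $G_t=\sum_{\tau<t}g_\tau$. At round $t$, deploy
$$\pi_t(a\mid s)=F\big(\lambda_t(s)-\eta G_t(s,a)\big),$$
where $\lambda_t(s)>\eta\max_aG_t(s,a)$ is the unique number making these probabilities sum to one.

Like weighted Hedge, this update needs only the occupancy and action values of the deployed policy. Replacing $F(x)$ by $e^{-x}$, with the normaliser unrestricted, recovers weighted Hedge.

**Theorem 3 (Faster local stability).** Let $T\ge64SHL$ and $\eta=\sqrt{SL/(HT)}$. In every environment, with or without memory, this update satisfies
$$\mathrm{Gap}_T\le4H^{3/2}\sqrt{SL/T}.$$

Hence $\lceil16SKL\rceil$ deployments give gap $\epsilon$ whenever $\epsilon\le H/2$. Under the conditions of Theorem 1 with $A\ge K^2$, this is optimal among all methods that return a mixture of deployed policies, even for maps without memory.

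In a performative Markov game, averaging over the other players' current policies presents each player with a sequence of MDPs. Theorem 3 therefore applies to each independent learner, with its own number of actions. This improves Theorem 6 of [Man26] in the same way.

## 5 Lower Bound on the Rate

**Theorem 4 (The rate is optimal).** Let $S\ge4+2\sqrt{H/A}$ and $T\ge64SHL$. There is a deterministic environment with memory, with a fixed initial state and fixed rewards, in which every sequence $\pi_1,\dots,\pi_T$ has
$$\mathrm{Gap}_T\ge\frac1{3584}H^{3/2}\sqrt{SL/T}.$$

Against a deterministic learner that never deploys the same policy twice, an ordinary map suffices: simulate the interaction and define $M(\pi_t):=M_t$. Some restriction is needed to dispense with memory. A learner that knows the map can repeat $SA+1$ suitable policies in suitable proportions and converge at rate $1/T$.

The next result shows that a better analysis of weighted Hedge would not have sufficed.

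**Proposition 1 (Weighted Hedge has exponent $3/2$).**

(a) If $T\ge4SH\ln A$, weighted Hedge with $\eta=2\sqrt{S\ln A/(HT)}$ has $\mathrm{Gap}_T\le H^{3/2}\sqrt{S\ln A/T}$.

(b) Let $A=2$, $S\ge4$ and $T\ge CSH\ln^2(eH)$. For every constant step size, some environment with memory forces $\mathrm{Gap}_T\ge cH^{3/2}\sqrt{S/T}$.

## 6 Conclusion and Future Work

We determined the worst-case size of a locally stable mixture, and the optimal convergence rate when the environment has memory. Performative transitions alone produce both lower bounds. Three questions remain.

(i) Our rate assumes exact feedback. What is the optimal number of sampled trajectories?

(ii) Our hard environments are discontinuous and have large transition range. How do the answers change when that range is small?

(iii) For maps without memory and $A<K^2$, can a mixture of optimal size be found with a comparable number of deployments?

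## References

- [AB09] J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
- [AKLM21] A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods. JMLR, 2021.
- [AMK13] M. G. Azar, R. Munos, H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. Machine Learning, 2013.
- [BHK22] G. Brown, S. Hod, I. Kalemaj. Performative prediction in a stateful world. AISTATS, 2022.
- [CMS07] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.
- [FP26a] G. Farina, J. C. Perdomo. The stability of online algorithms in performative prediction. arXiv:2602.24207.
- [FP26b] G. Farina, J. C. Perdomo. Stabilizing performative feedback loops with minimal model deployments. arXiv:2609.14065.
- [KY15] P. Klein, N. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. SIAM J. Comput., 2015.
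- [LM15] S. Lovett, R. Meka. Constructive discrepancy minimization by walking on the edges. SIAM J. Comput., 2015.
- [LPRT05] A. Litvak, A. Pajor, M. Rudelson, N. Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. Adv. Math., 2005.
- [LT91] M. Ledoux, M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.
- [LT26] M. Li, T. Tsuchiya. Closing the horizon gap in policy optimization for adversarial MDPs. arXiv:2610.12362.
- [Man26] D. Mandal. Local and global stability in performative reinforcement learning. arXiv:2609.06467.
- [MTR23] D. Mandal, S. Triantafyllou, G. Radanovic. Performative reinforcement learning. ICML, 2023.
- [PZMH20] J. C. Perdomo, T. Zrnic, C. Mendler-Dünner, M. Hardt. Performative prediction. ICML, 2020.
- [RR22] V. Reis, T. Rothvoss. Approximate Carathéodory bounds via discrepancy theory. arXiv:2207.03614.
- [RTMR24] B. Rank, S. Triantafyllou, D. Mandal, G. Radanovic. Performative reinforcement learning in gradually shifting environments. UAI, 2024.
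- [SCM26] O. Schlisselberg, A. Cohen, Y. Mansour. Improved regret via variance-aware policy optimization in adversarial MDPs. arXiv:2611.17469.
- [YGL22] R. Yuan, R. Gower, A. Lazaric. A general sample complexity analysis of vanilla policy gradient. AISTATS, 2022.

## Appendix A: Missing Proofs

### A.1 Constraints on the Gain

**Proof of Lemma 1.** Part (a) follows from $V(s)=\langle\pi_s,Q(s,\cdot)\rangle$ and $0\le Q\le H$.

*Return times.* Fix $s$. Play $a$ at $s$, follow $\pi$, and let $\tau\in[1,\infty]$ be the first return time to $s$. Put $\beta_a=\mathbb E\gamma^\tau$ and $\beta=\sum_a\pi_s(a)\beta_a$. Then $Q(s,a)=R_a+\beta_aV(s)$, where the expected discounted reward before the return satisfies $0\le R_a\le H(1-\beta_a)$. Hence
$$|Q(s,a)-V(s)|=|R_a-(1-\beta_a)V(s)|\le H(1-\beta_a).$$
Summing over successive visits to $s$ gives
$$d(s)\le(1-\gamma)\sum_{j\ge0}\beta^j=\frac1{H(1-\beta)}.$$
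Multiplying these bounds and averaging over $a\sim\pi_s$ proves (b).

*Total variance.* Let $U=(V-H/2)^2$. Jensen's inequality applied to
$$Q-H/2=(1-\gamma)H(r-\tfrac12)+\gamma P(V-H/2)$$
gives $(Q-H/2)^2\le H/4+\gamma PU$. The flow equation gives
$$\gamma\sum_{s,a}d(s)\pi_s(a)PU(s,a)=\langle d,U\rangle-(1-\gamma)\langle\rho,U\rangle\le\langle d,U\rangle.$$
Let $v(s)=\mathrm{Var}_{a\sim\pi_s}Q(s,a)=\mathbb E_{a\sim\pi_s}(Q(s,a)-H/2)^2-U(s)$. The preceding bounds show that $\langle d,v\rangle\le H/4$. The sum in (c) equals $\sum_sd(s)\sqrt{v(s)}$, which is at most $\sqrt{\langle d,v\rangle}$.

*Consequences.* Squaring (c) gives the first bound in (1). For the second, (b) implies
$$\langle\pi_s^{3/2},g_s^2\rangle\le\langle\pi_s,|g_s|\rangle\max_a\sqrt{\pi_s(a)}\,|g(s,a)|\le\langle\pi_s,g_s^2\rangle^{1/2}.$$
Sum over $s$ and use (c). ∎

### A.2 The Random-Walk Instance

**Proof of Lemma 2.** We fix the Markov chain that $\pi$ will induce, and then distribute its transitions among the actions.

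*The reference chain.* Let $\theta=k^2/H\le1$, and let $\alpha$ be a right angle divided by $k$. Let $\nu_y\propto\sin(\alpha y)$ be a distribution on $\{1,\dots,2k-1\}$. From $s_0$, the chain moves to $(b,y)$ with probability $\omega_b\nu_y$. On a path it moves up with probability $\theta/2$, down with probability $\theta/2$, and otherwise stays.

After the first step the reward is a martingale, so $V(b,y)=Hy/(2k)$. The vector $\nu$ is a left eigenvector of the walk killed at the endpoints, with eigenvalue
$$\zeta=1-\theta(1-\cos\alpha)\ge1-\frac5{4H}.$$
Thus $1-\gamma\zeta\le9/(4H)$. At an active state, $\sin(\alpha y)\ge1/\sqrt2$ and so $\nu_y\ge1/(3k)$. Every active $s=(b,y)$ therefore satisfies
$$d(s)=\frac{\gamma\omega_b\nu_y}{H(1-\gamma\zeta)}\ge\frac{\omega_b}{14k},\qquad\kappa_s:=d(s)\frac{\gamma H}{2k}\ge\frac{\omega_b}{56\theta}.$$

*The actions.* At an active state with $\omega_b>0$, define
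$$u_a=c_0\big(f(s,a)-\langle\pi_s,f_s\rangle\big)/\kappa_s.$$
The hypotheses give $|u_a|\le1$, $\langle\pi_s,u\rangle=0$ and $z:=\langle\pi_s,|u|\rangle\le\theta$. Choose $\beta\in[0,1]$ with $z+\beta(1-z)=\theta$. Let action $a$ move up and down with respective probabilities
$$\max(u_a,0)+\tfrac\beta2(1-|u_a|),\qquad\max(-u_a,0)+\tfrac\beta2(1-|u_a|),$$
and stay otherwise. At all other states, every action follows the reference chain.

Each displayed probability averages to $\theta/2$ under $\pi_s$. So $\pi$ induces the reference chain, and $d$ and $V$ are as computed above. Action $a$ has drift $u_a$, which gives $Q(s,a)-V(s)=\gamma Hu_a/(2k)$ and $g(s,a)=\kappa_su_a$. At all other states, both $g$ and $f$ vanish. ∎

### A.3 Lower Bound on the Size

**Proof of Theorem 1.** Use Definition 3 with $k=1$ and $B=S-3\ge S/4$. Identify the active states with $[B]$. Let $W,m,\ell$ be positive integers with
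$$W\le H,\qquad128\,Wm2^\ell\le A.\tag{2}$$
Put $q=m\ell$, and take $\mathcal C\subseteq\{\pm1\}^q$ from Lemma 3 below. Label the actions by triples
$$(z,i,\sigma)\in\{\pm1\}\times[W]\times\mathcal C,$$
using every triple at least once. Give each $\sigma$ an extra coordinate $\sigma_0=-\frac1q\sum_{j=1}^q\sigma_j$.

*The map.* Assign to $\pi$ a type $(s^*,i^*,j^*)$ as follows, always taking the first admissible index.

- The state $s^*\in[B]$ minimises $\mathbb E_{\pi_s}z$.
- The group $i^*\in[W]$ satisfies $\Pr_{\pi_{s^*}}[i=i^*]\le1/W$.
- The index $j^*\in\{0,\dots,q\}$ satisfies $\mathbb E_{\pi_{s^*}}[\mathbf 1\{i=i^*\}\sigma_{j^*}]\le0$. It exists because $q\sigma_0+\sum_{j\ge1}\sigma_j=0$.

For an active state $s$ and an action $a$ labelled $(z,i,\sigma)$, set
$$f^\pi(s,a)=\Big(\mathbf 1\{s=s^*\}-\frac1B\Big)z+\mathbf 1\{s=s^*\}\Big(W\mathbf 1\{i=i^*\}(1+\sigma_{j^*})-1\Big).\tag{3}$$
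The three choices ensure that $\sum_s\langle\pi_s,f^\pi_s\rangle\le0$.

At $s=s^*$ we have $\|f^\pi_s\|_\infty\le2W$ and $\langle\pi_s,|f^\pi_s|\rangle\le4$. Elsewhere, $|f^\pi|\le1/B$. Thus Lemma 2 applies to $f^\pi/8$ with $\omega_s=\frac12\mathbf 1\{s=s^*\}+\frac1{2B}$. Let $M(\pi)$ be the resulting MDP. Every mixture then satisfies
$$\mathrm{Gap}^{\rm loc}(\mu)\ge\frac{H\Gamma}{896},\qquad\text{where }\ \Gamma=\sum_s\Gamma_s,\quad\Gamma_s=\max_a\mathbb E_\mu f^\pi(s,a).\tag{4}$$

*Two bounds on $\Gamma_s$.* Let $\lambda_{sij}$ be the law of the type under $\mu$, with marginals $\lambda_{si}$ and $\lambda_s$. Define $x_{si}\in\mathbb R^q$ by $x_{si}(j)=\lambda_{sij}-\lambda_{si0}/q$. Lemma 3 gives
$$D_{si}:=\max_{\sigma\in\mathcal C}\langle\sigma,x_{si}\rangle\ge\frac{\|x_{si}\|_1}{4\sqrt m}.$$
Maximising the expectation of (3) over labels yields
$$\Gamma_s=|\lambda_s-1/B|+\max_i\big(W\lambda_{si}-\lambda_s+WD_{si}\big).$$
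Replacing the maximum by an average gives the first bound below. Dropping $D_{si}\ge0$ gives the second.
$$\Gamma_s\ge\sum_iD_{si}\ge0,\qquad\lambda_{si}\le\frac1{BW}+\frac{\Gamma_s}W.\tag{5}$$

*Small mixtures.* Suppose $\mu$ has size at most $BWq/4$. Call a cell $(s,i)$ *crowded* if the set $J_{si}=\{j\ge1:\lambda_{sij}>0\}$ has more than $q/2$ elements. There are at most $BW/2$ crowded cells. By (5), their total mass is at most $1/2+\Gamma$.

In any other cell, the coordinates outside $J_{si}$ give $\|x_{si}\|_1\ge\lambda_{si0}/2$. Also,
$$\|x_{si}\|_1\ge\sum_{j\in J_{si}}x_{si}(j)-\sum_{j\notin J_{si}}x_{si}(j)\ge\lambda_{si}-\lambda_{si0}.$$
Together these imply $\|x_{si}\|_1\ge\lambda_{si}/3$. The first bound in (5) now gives $12\sqrt m\,\Gamma\ge1/2-\Gamma$, so $\Gamma\ge1/(26\sqrt m)$. By (4),
$$\operatorname{size}(\mu)\le\frac{SWm\ell}{16}\quad\Longrightarrow\quad\mathrm{Gap}^{\rm loc}(\mu)>\frac H{24000\sqrt m}.\tag{6}$$

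*Parameters.* Let $W_0=\lfloor H\rfloor$, $m_0=\lfloor(H/(24000\epsilon))^2\rfloor\ge1$ and $K_0=W_0m_0$. Then $cK\le K_0\le K$, and the gap in (6) exceeds $\epsilon$ whenever $m\le m_0$.

- If $A\ge256K_0$, take $W=W_0$, $m=m_0$ and $\ell=\lfloor\log_2(A/(128K_0))\rfloor$. Then (2) holds and $\ell\ge\frac14\ln(1+A/K)$, which proves the claim.
- If $256\le A<256K_0$, put $n=\lfloor A/256\rfloor$. Take $\ell=1$, $W=\min(W_0,n)$ and $m=\lfloor n/W\rfloor\le m_0$. Then (2) holds and $Wm\ge n/2$, so the required size is $\Omega(SA)$.
- If $A<256$, label actions by $z$ alone and keep only the first term of (3). Inequality (4) holds with $\Gamma=\sum_s|\lambda_s-1/B|$. This is at least $1/2$ for mixtures of size at most $B/2$. The required size is again $\Omega(S)=\Omega(SA)$.

The last two cases suffice because $K\ln(1+A/K)\le A$. ∎

**Lemma 3 (Sign vectors).** For positive integers $m,\ell$, there is a set $\mathcal C\subseteq\{\pm1\}^{m\ell}$ with $|\mathcal C|\le64m2^\ell$ such that
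$$\max_{\sigma\in\mathcal C}\langle\sigma,x\rangle\ge\frac{\|x\|_1}{4\sqrt m}\qquad\text{for all }x\in\mathbb R^{m\ell}.$$

*Proof.* Draw $n=64m$ independent uniform vectors $v_t\in\{\pm1\}^m$. For a unit vector $y$, the variable $\langle v_1,y\rangle$ has second moment $1$ and fourth moment at most $3$. Hölder's inequality gives $\mathbb E|\langle v_1,y\rangle|\ge1/\sqrt3$.

Let $\xi_t$ be independent uniform signs. The contraction principle [LT91] states that applying a 1-Lipschitz function to each $w_t$ does not increase $\mathbb E\sup_w\sum_t\xi_tw_t$, for $w$ ranging over a bounded set. Symmetrisation and contraction give
$$\mathbb E\sup_{\|y\|_2=1}\Big(\mathbb E|\langle v_1,y\rangle|-\frac1n\sum_t|\langle v_t,y\rangle|\Big)\le\frac2n\,\mathbb E\Big\|\sum_t\xi_tv_t\Big\|_2\le2\sqrt{\frac mn}=\frac14.$$
Hence some realisation has $\frac1n\sum_t|\langle v_t,y\rangle|\ge\|y\|_2/4$ for all $y$.

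Let $\mathcal C$ consist of the vectors $(\tau_1v_t,\dots,\tau_\ell v_t)$ with $t\in[n]$ and $\tau\in\{\pm1\}^\ell$. Split $x$ into blocks $x_1,\dots,x_\ell$ of length $m$. Then
$$\max_{\sigma\in\mathcal C}\langle\sigma,x\rangle=\max_t\sum_j|\langle v_t,x_j\rangle|\ge\frac14\sum_j\|x_j\|_2\ge\frac{\|x\|_1}{4\sqrt m}.\qquad∎$$

### A.4 Upper Bound on the Size

**Proof of Theorem 2.** A finite mixture with gap at most $\epsilon$ exists by Theorem 3. Its gap depends only on $\mathbb E_\mu g^\pi\in\mathbb R^{SA}$, so Carathéodory's theorem reduces its size to $SA+1$. This settles the case $A\le K$.

For $A>K$, abbreviate $g=g^\pi(s,a)$ and define
$$\Phi_\eta(\mu)=\sum_s\max_a\mathbb E_\mu[g+\eta g^2],\qquad\ell_n=\ln(e+SA/n),\qquad\alpha_n=\sqrt{\frac{S\ell_n}{Hn}}.$$
Note that $\mathrm{Gap}^{\rm loc}\le H\Phi_\eta$ for all $\eta\ge0$.

*Initial mixture.* Fix $\eta>0$, and run Hedge at every state on the bounded payoffs $g_t+\eta g_t^2$. By Lemma 1, the learners' total payoff in each round is at most $\eta H/4$. Their average regret tends to zero. A sufficiently long run therefore gives a finite mixture with $\Phi_\eta\le\eta H$.

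*One reduction.* Suppose $\mu$ has size $n\ge64$, and $\alpha_n\le\eta\le1/H$. Put $\eta'=\eta-\alpha_n$ and $h=g+\eta'g^2$, so that $|h|\le2|g|$. The $\lceil n/2\rceil$ lightest atoms have weights $\mu_t\le2/n$. Apply Lemma 4 below on these coordinates to:

- the vector $(\mu_t)_t$, with threshold $0$;
- the $SA$ vectors $(\mu_th_t(s,a))_t$, each with threshold $10\sqrt{\ell_n}$.

Its hypothesis holds because $1+SAe^{-100\ell_n/16}\le1+n/64\le n/32$. Replacing the resulting $x$ by $-x$ if necessary, at least $n/8$ coordinates equal $-1$. Multiply each selected weight by $1+x_t$. This gives a probability distribution $\mu'$ of size at most $7n/8$. For every $(s,a)$,
$$\mathbb E_{\mu'}h-\mathbb E_\mu h\le10\sqrt{\frac{8\ell_n\mathbb E_\mu g^2}n}\le\alpha_n\mathbb E_\mu g^2+\frac{200\ell_n}{\alpha_nn}.$$
Consequently, $\Phi_{\eta'}(\mu')\le\Phi_\eta(\mu)+200H\alpha_n$.

*Iteration.* Let $N=\lceil3216^2SK\ln(e+A/K)\rceil$, which is $O(SK\ln(1+A/K))$ since $A>K$. As $N\ge SK$, we have $\alpha_N\le\epsilon/(3216H^2)$.

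Start with $\eta=16\alpha_N\le1/H$, and reduce until the size is at most $N$. For $n\ge N$ we have $\alpha_n\le\alpha_N\sqrt{N/n}$. The values $\alpha_n$ used therefore sum to at most
$$\alpha_N\sum_{j\ge0}(7/8)^{j/2}\le16\alpha_N,$$
so every reduction is permitted. The final gap is at most $H(16H\alpha_N+3200H\alpha_N)\le\epsilon$. ∎

**Lemma 4 (Partial colouring [LM15]).** Let $v_j\in\mathbb R^n$ and $c_j\ge0$ satisfy $\sum_je^{-c_j^2/16}\le n/16$. Then some $x\in[-1,1]^n$ has at least $n/2$ coordinates in $\{\pm1\}$ and satisfies $|\langle v_j,x\rangle|\le c_j\|v_j\|_2$ for all $j$.

The published statement gives coordinates within any small $\delta>0$ of $\pm1$. The form above follows by compactness.

### A.5 Upper Bound on the Rate

**Proof of Theorem 3.** Let $\phi(p)=p+\sqrt H\,p^{3/2}$ and $\Psi(x)=\int_x^\infty F$. Direct calculation gives
$$\frac{e^x}{e^x-1}=1+\sqrt{HF(x)},\qquad\Psi''=-F'=2\phi(F),\qquad F(L)=1/A.$$

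*The potential.* For $G\in\mathbb R^A$, define
$$\Phi(G)=\min_{\lambda>\eta\max_aG_a}\Big\{\lambda+\sum_a\Psi(\lambda-\eta G_a)\Big\}.$$
The objective is convex, and its minimiser is the normaliser in Definition 4. Since $\Psi\ge0$, we have $\Phi(G)\ge\eta\max_aG_a$. Since $(e^x-1)/x$ increases, $F(x)\le L^2/(Ax^2)$ for $x\ge L$. Thus $\Phi(0)=L+A\Psi(L)\le2L$.

*One step.* Fix a state and a round. Write $x_a=\lambda-\eta G_a$ and $p_a=F(x_a)$, and let $g_a$ be the gain. The assumption on $T$ gives $\eta\le1/(8H)$. Parts (a) and (c) of Lemma 1 give $|g_a|(1+\sqrt{Hp_a})\le3H/2$. Hence, for $|y|\le\eta|g_a|$,
$$\frac{e^{x_a-y}-1}{e^{x_a}-1}\ge1-|y|\big(1+\sqrt{Hp_a}\big)\ge\frac{13}{16}.$$
It follows that $x_a-y>0$ and
$$\phi(F(x_a-y))\le(16/13)^3\phi(p_a)\le2\phi(p_a).$$
In particular, the same $\lambda$ is feasible for $G+g$. Taylor's theorem and $\langle p,g\rangle=0$ now yield
$$\Phi(G+g)-\Phi(G)\le\sum_a\big(\Psi(x_a-\eta g_a)-\Psi(x_a)\big)\le2\eta^2\sum_a\phi(p_a)g_a^2.$$

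*Summing.* By (1), these increments total at most $2\eta^2H$ over all states in one round. Therefore
$$\sum_s\max_aG_{T+1}(s,a)\le\frac{2SL}\eta+2\eta HT=4\sqrt{SLHT}.$$
Multiplying by $H/T$ completes the proof. ∎

### A.6 Lower Bound on the Rate

**Proof of Theorem 4.** Choose
$$k=\max\{1,\lfloor\sqrt{H/A}\rfloor\},\quad B=\Big\lfloor\frac{S-3}{2k-1}\Big\rfloor,\quad W=\lfloor\min\{A/2,H\}\rfloor,\quad\ell=\lfloor\log_2(A/W)\rfloor.$$
Then $B\ge1$, $S/4\le Bk\le S$, $W\le H/k^2$ and $W2^\ell\le A$. We claim that
$$kW\ell\ge HL/8,\qquad W\ell/k\le6HL.\tag{7}$$
Put $y=A/H$. The claim follows from these bounds in the two cases.

- If $y\le2$, then $\ell=1$, $A/4\le W\le A/2$, $k\ge1/(2\sqrt y)$ and $\sqrt y/2\le L\le\sqrt y$.
- If $y>2$, then $k=1$, $H/2\le W\le H$, $\frac12\log_2y\le\ell\le2\log_2y$ and $\frac12\ln y\le L\le2\ln y$.

By (7), $BW\ell\le6SHL\le T$. So $n=\lfloor T/B\rfloor$ satisfies $n\ge W\ell$ and $n\ge T/(2B)$.

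The environment devotes $n$ rounds to each path, with $\omega$ concentrated on that path. During those rounds it runs a separate copy of the strategy in Lemma 5 below at each of the path's $k$ active states. It sets $f=0$ at other states and in leftover rounds. Lemma 2 realises these vectors in every round. Hence
$$\mathrm{Gap}_T\ge\frac HT\cdot Bk\cdot\frac{c_0}4\sqrt{nW\ell}\ge\frac{c_0H}4\sqrt{\frac{(Bk)(kW\ell)}{2T}}\ge\frac{c_0}{32}H^{3/2}\sqrt{\frac{SL}T}.\qquad∎$$

**Lemma 5 (One state).** Let $W,\ell,n$ be positive integers with $W2^\ell\le A$ and $n\ge W\ell$. There is a deterministic strategy that observes an action distribution $p_t$ in each round and then chooses $f_t\in\mathbb R^A$, with $\|f_t\|_\infty\le W$ and $\langle p_t,|f_t|\rangle\le1$, such that
$$\max_a\sum_{t=1}^n\big(f_t(a)-\langle p_t,f_t\rangle\big)\ge\tfrac14\sqrt{nW\ell}.$$

*Proof.* Label the actions by $(i(a),\sigma(a))\in[W]\times\{\pm1\}^\ell$, using every label. Let $R=\lceil\sqrt{n/(W\ell)}\rceil\le2\sqrt{n/(W\ell)}$. Maintain counters $x\in\mathbb Z^{W\times\ell}$, initially zero, and let $Y$ be the running sum of $\langle p_t,f_t\rangle$.

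In round $t$, pick a group $i$ whose probability under $p_t$ is at most $1/W$. If $|x_{ij}|=R$ for all $j$, stop and play zero in all remaining rounds. Otherwise choose $j$ with $|x_{ij}|<R$, and put
$$h(a)=W\,\mathbf 1\{i(a)=i\}\,\sigma_j(a).$$
Choose $\xi\in\{\pm1\}$ with $\xi(x_{ij}/R-\langle p_t,h\rangle)\ge0$. Play $f_t=\xi h$ and add $\xi$ to $x_{ij}$. Both constraints on $f_t$ hold, and all counters remain in $[-R,R]$.

Each such round raises $Z=\|x\|_2^2/(2R)-Y$ by at least $1/(2R)$. The quantity to be bounded equals $W\max_i\|x_i\|_1-Y$.

If the strategy never stops, this quantity is at least $\|x\|_1-Y\ge Z\ge n/(2R)$. If it stops, then $\max_i\|x_i\|_1=\ell R$, while $Z\ge0$ gives $Y\le W\ell R/2$. The quantity is then at least $W\ell R/2$. Both bounds are at least $\frac14\sqrt{nW\ell}$. ∎

### A.7 Weighted Hedge

**Proof of Proposition 1.** Weighted Hedge plays $\pi_t(a\mid s)\propto e^{\eta G_t(s,a)}$. Write $\mathcal R=\sum_s\max_aG_{T+1}(s,a)$, so that $\mathrm{Gap}_T=H\mathcal R/T$.

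(a) Since $\eta\le1/H$, Lemma 1(a) gives $\ln\langle\pi_s,e^{\eta g_s}\rangle\le\eta^2\langle\pi_s,g_s^2\rangle$. Telescoping the log-partition functions and using (1) yields
$$\mathcal R\le S\ln A/\eta+\eta HT/4=\sqrt{SHT\ln A}.$$

(b) Use Lemma 2 with $k=1$, $B=S-3$, and $\omega$ concentrated on one state per round. Set $f=0$ in unused rounds. Let $p$ be the probability of action 2 at the selected state. A *push* is the choice $f_s=(1,0)$. It lowers the log-odds of action 2 by $c_0\eta$ and gives action 1 gain $c_0p\ge0$. We show that $\mathcal R=\Omega(\sqrt{SHT})$ in three cases.

*Case $\eta\le\sqrt{S/(HT)}$.* Push each state $\lfloor\sqrt{HT/S}\rfloor$ times, which takes at most $T$ rounds. Throughout, $p\ge1/4$. Hence $\mathcal R=\Omega(B\sqrt{HT/S})$.

*Case $\sqrt{S/(HT)}<\eta\le1$.* Let $W=\min(H,1/\eta)$, and push one state until $p\le1/(eW)$. At that point $p\ge1/(e^2W)$. This takes at most $1+\ln(eH)/(c_0\eta)\le T/2$ rounds, if $C$ is large enough.

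Now alternate $f_s=(0,W)$ and $f_s=(0,-W)$. The log-odds rise and then fall by $c_0\eta W\le c_0$. The probability of action 2 thus alternates between $p$ and some $p'\le e^{c_0}p\le1/(2W)$, so Lemma 2 applies. Moreover,
$$p'-p\ge c_0\eta W\,p(1-p')=\Omega(\eta).$$
Each pair of rounds gives action 1 total gain $c_0W(p'-p)$. Hence
$$\mathcal R=\Omega(T\eta W)=\Omega(T\min\{\eta H,1\})=\Omega(\sqrt{SHT}).$$

*Case $\eta>1$.* Alternate in the same way with $W=1$, starting from $p=1/2$. Then $p'-p=\Omega(1)$, so $\mathcal R=\Omega(T)=\Omega(\sqrt{SHT})$. ∎
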